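# The Extent of Piecemeal Underdetermination

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Suppose that $n$ variables are under investigation, but no study can measure more than $k$ of them. Mayo-Wilson showed that, for fixed $k$, almost every causal theory has rivals that only a larger study could eliminate, and that the average number of such rivals tends to infinity. This article determines the growth rate of that average for all study sizes. The average diverges exactly when $k$ falls below $(0.88997\ldots)n-(0.2391\ldots)\ln n$ by a margin tending to infinity. For fixed $k$, it is proportional to the number of all causal theories. I also determine the growth rate for a typical theory, and show that when $k/n$ is bounded below one half, the proportion of theories without such rivals is $2^{-\Theta(n^2)}$.

## 1 Introduction

What is known about the causes of diabetes comes from many sources. Some studies record genotypes, others diet, and others medication or sleep. Even if each were flawless and had an unlimited sample, together they might leave open questions that a single study of all the variables would settle. Mayo-Wilson ([2011]) calls this the problem of piecemeal induction. How large must studies be for the problem to disappear, and how many theories remain in contention until it does?

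Mayo-Wilson ([2014]) introduced two quantities that make these questions precise. Suppose that any $k$ of $n$ variables can be measured together. The first quantity, $p_k(n)$, is the proportion of causal theories for which some information is lost. The second, $E_k(n)$, is the average number of rivals that survive because of this loss. His concluding results, Theorems 9 and 10, say that for each fixed $k$,

$$p_k(n)\to1\qquad\text{and}\qquad E_k(n)\to\infty .$$

They give no rates, and they do not allow studies to grow with the system. The first of his open questions asks how quickly the two limits are approached.

This article answers that question and finds the exact range of study sizes for which the second limit holds. Section 2 explains the framework and reviews earlier work. Section 3 identifies a feature of causal theories that piecemeal inquiry always recovers, and uses it to bound the number of rivals. Section 4 states the main results. The average number of rivals diverges until studies include about 89% of all variables, although underdetermination is already rare once they include appreciably more than half. Appendix A lists the known results that I use, and Appendix B contains the proofs.

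## 2 Indistinguishable Causal Theories

A causal theory is a directed acyclic graph (DAG) on a set $V$ of $n$ labelled variables. The parents of a variable are its direct causes. Under the Causal Markov and Faithfulness conditions, which I assume, the conditional independences among the variables are exactly the $d$-separations of the true graph. Two graphs are *Markov equivalent* if they entail the same independences.

Testing whether $x$ and $y$ are independent given $S$ requires measuring $|S|+2$ variables together. So call two graphs *$k$-equivalent* if they agree on all such statements with $|S|\le k-2$. Throughout, $2\le k\le n-1$.

Let $X_k(G)$ be the number of Markov equivalence classes contained in the $k$-equivalence class of $G$. The *extent* of underdetermination of $G$ is $X_k(G)-1$. Thus, as in the main text of Mayo-Wilson ([2014], Section 4), rivals that are Markov equivalent to one another are counted once. Let $D_n$ be the number of DAGs on $V$, and choose $G$ uniformly from among them. Then

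$$p_k(n)=\Pr\big(X_k(G)>1\big),\qquad E_k(n)=\mathbb E\,[X_k(G)-1].$$

Several later works bear on these quantities. Mayo-Wilson ([2019]) extends the study of piecemeal inference to experiments. Wienöbst and Liśkiewicz ([2020]) compute a representation of the graphs consistent with given low-order independences, and Kocaoglu ([2023]) characterizes $k$-equivalence graphically. Feigenbaum *et al.* ([2023]) show that, in dense random graphs with a fixed causal order, most non-adjacent pairs can be separated only by sets of linear size. For the case in which all variables are measured together, Schmid and Sly ([2022]) prove that a uniformly random DAG has a Markov equivalence class of bounded expected size. To my knowledge, none of this work determines the growth of $E_k(n)$ or the point at which it ceases to diverge.

## 3 What Piecemeal Inquiry Preserves

Call a variable *heavy* if it has at least $k-1$ direct causes, and *light* otherwise. A light variable can be measured together with its direct causes and any one further variable. A heavy variable cannot. The number of ways to choose the direct causes of a heavy variable from $j$ candidates is

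$$B_j=\sum_{i\ge k-1}\binom ji .$$

Mayo-Wilson ([2014], Lemma 1) observes that a missing edge can escape detection only if one of its endpoints is heavy. Counting rivals requires more, because $k$-equivalent theories may disagree both about the causal order and about which variables are heavy. They must, however, agree about how many are.

**Theorem 1:**
For each $d\le k-2$, any two $k$-equivalent graphs have the same number of variables with exactly $d$ direct causes. If $G$ has no heavy variables, then $X_k(G)=1$. If it has $h$ of them, then

$$X_k(G)\le n!\,B_{n-1}B_{n-2}\cdots B_{n-h}.$$

Appendix B proves a refinement in which $n!$ is replaced by a factor that is often much smaller. The refinement is what allows the threshold in the next section to be located exactly.

## 4 The Average and Typical Extent of Underdetermination

A rough calculation suggests what to expect. The last variable in the causal order is heavy with probability about $B_{n-1}/2^{n}$. When it is, small studies may be unable to choose among its $B_{n-1}$ possible sets of causes. This contributes about $B_{n-1}^2/2^n$ to the average extent, which is large as long as $B_{n-1}$ is much greater than $2^{n/2}$.

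Write $\log$ for the logarithm to base two, and let $\mathcal H(x)=-x\log x-(1-x)\log(1-x)$. Let $\alpha=0.88997\ldots$ be the solution of $\mathcal H(\alpha)=\frac12$ in $(\frac12,1)$, and put

$$k^*(n)=\alpha n-\frac{\ln n}{2\ln\big(\alpha/(1-\alpha)\big)} .$$

**Theorem 2:**
Let $k$ depend on $n$ in any way.

(1) $E_k(n)\to\infty$ if and only if $k-k^*(n)\to-\infty$.

(2) $E_k(n)\to0$ if and only if $k-k^*(n)\to+\infty$.

(3) For each constant $A$, uniformly for $k^*(n)-A\le k\le n-1$,

$$E_k(n)=\Theta\left(2^{-n}\binom{n-1}{k-1}^{2}\right).$$

So the transition takes place over a bounded number of study sizes, however large the system. The next theorem gives the growth rate below the transition. For $0<a\le1$, define

$$\psi(a)=\int_{\min(1,\,a/\alpha)}^{1}t\,\Big(2\,\mathcal H\big(\max(\tfrac12,\tfrac at)\big)-1\Big)\,dt .$$

**Theorem 3:**
Uniformly for $2\le k\le n-1$,

$$\log\big(1+E_k(n)\big)=\psi(k/n)\,n^2+O(n\log n).$$

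The function $\psi$ is positive exactly when $a<\alpha$. For $a\le\frac12$, substituting $t=au$ gives $\psi(a)=\frac12-\kappa a^2$, where $\kappa\approx0.891$. Since $\log D_n=\frac12n^2+O(n\log n)$, small studies leave nearly the greatest possible exponent. In Mayo-Wilson's original setting, one can say more.

**Theorem 4:**
For every fixed $k\ge2$, $E_k(n)=\Theta(D_n)$.

An average can be dominated by unusual cases, so one should also ask about a typical theory.

**Theorem 5:**
For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that, for all large $n$ and all $k$, all but a proportion $2^{-cn^2}$ of graphs satisfy

$$\Big|\log X_k(G)-\tfrac12\max(n^2-4k^2,\,0)\Big|\le\varepsilon n^2 .$$

Moreover, $1-p_k(n)=2^{-\Theta(n^2)}$ uniformly for $k\le(\frac12-\varepsilon)n$, whereas $p_k(n)\le2^{-cn}$ for $k\ge(\frac12+\varepsilon)n$.

Mayo-Wilson's two measures therefore come apart. If 70% of the variables can be measured together, then with overwhelming probability nothing is lost. Yet the average number of rivals is $2^{\Theta(n^2)}$. How large a study should be depends on how much weight one gives to rare but severe underdetermination. The last theorem quantifies that dependence.

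**Theorem 6:**
Fix $\theta>0$. Theorems 2 and 3 hold for $\mathbb E[(X_k(G)-1)^\theta]$ in place of $E_k(n)$, with the following changes. The number $\alpha$ is the solution of $\mathcal H(\alpha)=1/(1+\theta)$ in $(\frac12,1)$. The exponent $2$ on the binomial coefficient and the factor $2$ multiplying $\mathcal H$ both become $1+\theta$.

As $\theta$ increases from zero to infinity, the critical fraction of variables passes through every value between one half and one.

## 5 Conclusion

The average extent of underdetermination diverges far beyond the regime of fixed study size, up to a threshold that can be located to within a bounded number of variables. Three questions remain.

First, I have not determined the constants in Theorems 2(3) and 4, or the constant in the exponent of $1-p_k(n)$.

Second, like the theorems they strengthen, these results weight all graphs equally, and most graphs are dense. Theorem 1 holds for every graph, so it may be useful for priors that favour sparse theories.

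Third, the only evidence considered here is conditional independence. Numerical marginal distributions can reveal more (see, for example, Liu and Chen [2026], Section 2). It would be useful to know how such evidence changes the average extent.

## Appendix A

### A1. Definitions

Put $r=k-1$. A vertex is heavy when it has at least $r$ parents, and $k$-equivalence, written $\equiv_k$, concerns conditioning sets of size less than $r$. Write $Pa_G(v)$ for the parents of $v$. Every vertex counts as its own ancestor and descendant. A *sink* is a vertex without children.

The *moral graph* $\mathrm{Mor}(G)$ is the undirected graph that joins two vertices when they are adjacent or have a common child in $G$. Write $\mathrm{Mor}_G(A)$ for the moral graph of the subgraph induced by the ancestors of members of $A$.

An edge $u\to v$ is *covered* if $Pa_G(v)=Pa_G(u)\cup\{u\}$. Reversing it exchanges the numbers of parents of $u$ and $v$, and the reversed edge is again covered.

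### A2. Previous Results

**Proposition 1** (Lauritzen *et al.* [1990])
A set $S$ $d$-separates $x$ and $y$ in $G$ if and only if they lie in different components of $\mathrm{Mor}_G(\{x,y\}\cup S)-S$. In particular, adjacent vertices are never $d$-separated, and $Pa_G(v)$ $d$-separates $v$ from its other non-descendants.

**Proposition 2** (Verma and Pearl [1990]; Chickering [1995])
Markov equivalent DAGs have the same adjacencies, so a Markov equivalence class has at most $n!$ members. Reversing a covered edge produces a Markov equivalent DAG.

**Proposition 3** (Verma and Pearl [1988], Theorem 2, applied to $d$-separation in $G$)
Fix a topological order of a DAG $G^*$. Suppose that, for each $v$, the set $Pa_{G^*}(v)$ $d$-separates $v$ in $G$ from each of its other predecessors in that order. Then every $d$-separation of $G^*$ holds in $G$.

**Proposition 4** (Meek's conjecture; Chickering [2002], Theorem 4)
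If every $d$-separation of $G^*$ holds in $G$, then there is a sequence of DAGs from $G$ to $G^*$ in which each step adds an edge or reverses a covered edge.

**Proposition 5** (Robinson [1973]; Stanley [1973])
There is a constant $\rho\approx1.488$ such that $D_n=\Theta\big(n!\,2^{\binom n2}\rho^{-n}\big)$.

**Proposition 6** (Schmid and Sly [2022], Theorem 1.1)
The expected size of the Markov equivalence class of a uniformly random DAG is bounded independently of $n$.

Proposition 6 is used only for Theorem 4. I also use Hoeffding's inequality and Harris's inequality, which says that increasing events in a product measure are positively correlated. Finally, the standard entropy estimates give

$$\log B_j=j\,\mathcal H\big(\max(\tfrac12,\tfrac rj)\big)+O(\log(j+1))\qquad(j\ge r). \tag{1}$$

## Appendix B

### B1. Proof of Theorem 1

I prove the following stronger statement.

**Theorem 1 (refined)**
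Graphs that are $k$-equivalent have the same multiset of values $\min(|Pa(v)|,r)$. Suppose that $G$ has $h$ heavy vertices. If $h=0$, then $X_k(G)=1$. In general, choose $d\in\{-1,0,\dots,r-1\}$ such that no vertex of $G$ has exactly $d$ parents, and let $f$ be the number of vertices with more than $d$ parents. Then

$$X_k(G)\le f!\prod_{i=1}^hB_{n-i}. \tag{2}$$

The choice $d=-1$ is always available, and gives $f=n$.

**Lemma 1**
Suppose that $G\equiv_kH$. Fix a topological order of $H$, and form $H^*$ by giving each heavy vertex of $H$ all its predecessors as parents. Then $G$ can be transformed into $H^*$ by covered reversals and by additions of edges into vertices that are already heavy.

*Proof*
If $v$ is light in $H$, then $Pa_H(v)$ $d$-separates $v$ from each of its other predecessors in $H$, and hence in $G$. If $v$ is heavy, it has no other predecessors in $H^*$. Propositions 3 and 4 therefore give a sequence of covered reversals and additions from $G$ to $H^*$.

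Let $\Phi(G)=\sum_v\min(|Pa_G(v)|,r)$. Covered reversals preserve $\Phi$, as do additions into heavy vertices. Additions into light vertices increase it. Thus $\Phi(G)\le\Phi(H^*)=\Phi(H)$. Exchanging $G$ and $H$ gives the opposite inequality. So the sequence contains no addition into a light vertex. ∎

*Proof of Theorem 1*
Each step in Lemma 1 preserves the multiset in question, and $H^*$ has the same multiset as $H$. This proves the first assertion. If $h=0$, there are no additions and $H^*=H$, so $H$ is Markov equivalent to $G$.

For (2), let $F$ be the set of vertices with more than $d$ parents in $G$. I first show that every $H\equiv_kG$ is Markov equivalent to a DAG whose parent sets outside $F$ are those of $G$.

Let $G=G_0,\dots,G_s=H^*$ be the sequence from Lemma 1. No $G_i$ has a vertex with exactly $d$ parents. The endpoints of a covered edge have consecutive numbers of parents, so both numbers are above $d$ or both are below it. Hence $F$ is the set of vertices with more than $d$ parents in every $G_i$. Each step either changes parent sets only in $F$, or reverses a covered edge with both endpoints outside $F$.

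Let $H_i$ have the parent sets of $H$ on $F$ and those of $G_i$ elsewhere. Vertices outside $F$ are light in $H^*$, so $H_s=H$. Whether an edge is covered depends only on the parent sets of its endpoints. So $H_{i-1}$ either equals $H_i$ or results from it by a covered reversal. By Proposition 2, $H_0$ is the required DAG.

It now suffices to count the graphs $H\equiv_kG$ that agree with $G$ outside $F$. List $F$ as $z_1,\dots,z_f$ according to a topological order of $H$. There are at most $f!$ possible lists. Let $U_i$ be the set of vertices that are descendants in $H$ of none of $z_i,\dots,z_f$.

The set $U_i$ is determined by $G$ and the list. Indeed, on a directed path starting in $\{z_i,\dots,z_f\}$, the last vertex of $F$ also belongs to that set, and the remaining edges point to vertices outside $F$. Such edges are the same in $G$ and $H$.

Moreover, $U_i$ contains every parent of $z_i$ and none of its descendants. By Proposition 1 and $k$-equivalence, $z_i$ is light in $H$ exactly when some $S\subseteq U_i$ with $|S|<r$ $d$-separates it in $G$ from every member of $U_i\setminus S$. In that case, $Pa_H(z_i)$ is the smallest such set. Thus $G$ and the list determine which vertices are light, together with their parents.

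Exactly $h$ vertices are heavy in $H$, and a heavy $z_i$ has at most $B_{|U_i|}$ possible parent sets. The numbers $|U_i|$ are strictly increasing and less than $n$. Since $B_j$ is non-decreasing in $j$, (2) follows. ∎

### B2. Proofs of Theorems 2, 3, and 6

Fix $\theta>0$, and let $\alpha\in(\frac12,1)$ satisfy $\mathcal H(\alpha)=1/(1+\theta)$. Theorems 2 and 3 are the case $\theta=1$ of Theorem 6. Define

$$\mu=\mathbb E[(X_k(G)-1)^\theta],\qquad q_j=2^{-j}B_j,\qquad w_j=q_jB_j^{\theta},\qquad \Pi_h=\prod_{i=1}^hw_{n-i},$$

and let

$$m=\max\big(1,\ \#\{j<n:w_j\ge1\}\big).$$

All three theorems follow from one estimate.

**Proposition 7**
There are $c,C>0$, depending only on $\theta$, such that for all large $n$ and all $k$,

$$c^m\,\Pi_m\le\mu\le(m+1)^{Cm}\,\Pi_m .$$

The proof uses three lemmas. The first bounds the probability of having many heavy vertices. The other two produce large $k$-equivalence classes.

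A *marking* of $G$ at positions $j_1<\dots<j_g$ is an ordered partition $V_0,\{x_1\},V_1,\dots,\{x_g\},V_g$ of $V$ such that no edge points from a later part to an earlier one, and exactly $j_i$ vertices lie in the parts before $x_i$. The sets $V_i$ may be empty.

**Lemma 2**
There is an absolute constant $K\ge1$ with the following property. For $g\ge1$ and any sets of integers $I_1,\dots,I_g$, the expected number of markings of a uniformly random DAG at $j_1<\dots<j_g$ with $|Pa(x_i)|\in I_i$ for all $i$ is at most

$$K^g\prod_{i=1}^g\Pr\big(\mathrm{Bin}(j_i,\tfrac12)\in I_i\big).$$

*Proof*
The positions determine the sizes $n_i=|V_i|$. Choose the partition, a DAG on each $V_i$, and the forward edges between different parts. The number of marked DAGs obtained is

$$\frac{n!}{\prod_i n_i!}\ \prod_iD_{n_i}\cdot2^{\binom n2-\sum_i\binom{n_i}2}\ \prod_{i=1}^g\Pr\big(\mathrm{Bin}(j_i,\tfrac12)\in I_i\big).$$

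Divide by $D_n$ and apply Proposition 5, using $\sum_in_i=n-g$. ∎

Say that a proper ancestor $u$ of $v$ is *tied* to $v$ if, whenever $|S|<r$ and $u\notin S$, the graph $\mathrm{Mor}_G(\{v\})-S$ contains a path from $u$ to a parent of $v$. The next lemma is essentially a special case of Kocaoglu's ([2023], Lemma 3.6), and it extends Mayo-Wilson's ([2014], Lemma 8). I include a short proof.

**Lemma 3**
Adding edges $u\to v$ for any collection of tied pairs produces a $k$-equivalent DAG.

*Proof*
Such additions do not change ancestry, and they only enlarge parent sets and moral graphs. So ties persist, and it suffices to add one edge.

Let $|S|<r$. The graph $\mathrm{Mor}_G(\{x,y\}\cup S)$ changes only if it contains $v$. Each new edge then joins $u$ to a member of the clique $Pa_G(v)\cup\{v\}$. If both endpoints lie outside $S$, they were already connected outside $S$, because $u$ is tied to $v$. So the components in Proposition 1 are unchanged. ∎

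Call a DAG *saturated* if it has only one sink and its moral graph remains connected whenever fewer than $r$ vertices are deleted. If the sink of a saturated DAG is heavy, then every other vertex is tied to it.

**Lemma 4**
There is an absolute constant $c>0$ such that the following holds whenever $r\le j\le2r$. For at least $cD_j$ DAGs $G_0$ on a given set $V_0$ of $j$ vertices, there are at least $cB_j$ sets $P\subseteq V_0$ with $|P|\ge r$ such that adding a new vertex with parent set $P$ produces a saturated DAG.

*Proof*
The choice $P=V_0$ always works. This settles bounded $j$, so assume that $j$ is large. Call a vertex *universal* if it is adjacent to all others in $\mathrm{Mor}(G_0)$.

*Claim.* There are absolute constants $\delta,K'>0$ such that, with probability at least $\delta/2$, a uniformly random $G_0$ has:

- at most $K'$ sinks;
- at most $K'j$ ordered pairs that are non-adjacent in $\mathrm{Mor}(G_0)$;
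- at least $2\delta j$ universal vertices that are not sinks.

To prove the claim, divide $G_0$ into layers by repeatedly removing all vertices without parents. This decomposition is standard (see McKay [1989]; Schmid and Sly [2022]). Given the layers, the parent sets outside the first layer are independent. Each is uniform among the subsets of earlier layers that meet the immediately preceding layer.

Hence, given the layers, $G_0$ can be generated in two steps. First form $\Gamma$ by including each edge from an earlier layer to a later one independently with probability $\frac12$. Then give each vertex that lacks a parent in the preceding layer a uniformly random non-empty set of such parents. In particular, $\mathrm{Mor}(\Gamma)\subseteq\mathrm{Mor}(G_0)$.

Let $\ell(x)$ be the number of vertices in layers after that of $x$. Each $x$ with $\ell(x)=i$ yields a marking whose marked vertex is $x$ and whose last part consists of those $i$ vertices. By Lemma 2, the expected number of such $x$ is at most $K$. The expected number of sinks is likewise at most $K$. So

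$$R=\sum_x(3/4)^{\ell(x)}\quad\text{satisfies}\quad\mathbb ER\le4K.$$

Given the layers, let $\pi_{xy}$ be the probability that distinct vertices $x,y$ are non-adjacent in $\mathrm{Mor}(\Gamma)$. Each vertex in a layer after both is a common child independently with probability $\frac14$. Therefore

$$\pi_{xy}\le(3/4)^{\min(\ell(x),\ell(y))}\le(3/4)^{\ell(x)}+(3/4)^{\ell(y)}.$$

Thus the expected number of ordered non-adjacent pairs is at most $8Kj$.

With probability at least $\frac12$, we have $R\le8K$. In that case, at least $j/2$ vertices $x$ satisfy $(3/4)^{\ell(x)}\le16K/j$. For such an $x$, we have $\sum_y\pi_{xy}\le24K$. Each $\pi_{xy}$ is also at most $\frac12$. This follows from the displayed bound if $y$ is in the same layer, and from the possibility of a direct edge otherwise. By Harris's inequality, $x$ is universal with conditional probability at least

$$\prod_{y\ne x}(1-\pi_{xy})\ge4^{-24K}.$$

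Put $\delta=4^{-24K}/16$. The expected number of universal vertices is at least $4\delta j$, so there are at least $3\delta j$ of them with probability at least $\delta$. Markov's inequality, applied to the numbers of sinks and non-adjacent pairs, now proves the claim for a sufficiently large $K'$.

Fix a graph $G_0$ as in the claim, and let $1\le t\le j-r$, so that $t\le j/2$. Let $W$ be the set of non-sinks with at most $\delta t$ non-neighbours in $\mathrm{Mor}(G_0)$. Then $W$ contains all universal non-sinks, and $j-|W|\le Lj/t$, where $L=K'(1+1/\delta)$.

A uniformly random $t$-element set $Q\subseteq V_0$ lies in $W$ with probability bounded away from zero. For $t\ge4L$, the probability is at least $(1-2L/t)^t\ge4^{-2L}$. For $t<4L$, it is at least $\delta^{4L}$, since $|W|\ge2\delta j$. Conditional on $Q\subseteq W$, the expected number of universal vertices in $Q$ is at least $2\delta t$. So, with conditional probability at least $\delta$, there are at least $\delta t$ of them.

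Take any $Q$ with both properties, and add a vertex $z$ with parent set $P=V_0\setminus Q$. Since $Q$ contains no sinks, $z$ is the only sink. Suppose that a set $S$ with $|S|<r$ disconnects the new moral graph. The set $P\cup\{z\}$ is a clique, so some component $Y$ lies within $Q$. The set $Y'=V_0\setminus(S\cup Y)$ is non-empty, since it contains $P\setminus S$. No edge of $\mathrm{Mor}(G_0)$ joins $Y$ to $Y'$.

It follows that $Y$ contains no universal vertex, so $|Y|\le(1-\delta)t$. Also $|Y'|\le\delta t$, because $Y\subseteq W$. Hence $j-|S|\le t$, which contradicts $|S|<r\le j-t$.

So a proportion of the sets $P$ of size $j-t$ that is bounded away from zero produce saturated graphs. Summing over $0\le t\le j-r$ proves the lemma. ∎

*Proof of Proposition 7*
Adding one candidate at least doubles the number of heavy parent sets, so

$$B_j\ge2B_{j-1},\qquad q_j\ge q_{j-1},\qquad w_j\ge2^\theta w_{j-1}. \tag{3}$$

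By the definition of $m$, it follows that

$$\Pi_h\le\Pi_m\quad(h\ge1),\qquad\Pi_{m+g}\le2^{-\theta\binom g2}\,\Pi_m\quad(g\ge0). \tag{4}$$

*Lower bound.* Put $j=n-m$. This is the smaller of $n-1$ and the first index $i$ with $w_i\ge1$, so $j\ge r$. Choose an integer $r_0$ with $\theta(2r_0-1)\ge1$. For $i=2\max(r,r_0)$, we have $B_i\ge2^{i-1}$ and hence $w_i\ge1$. Thus $j\le2\max(r,r_0)$. The conclusion of Lemma 4 therefore holds for this $j$, with $c$ depending on $\theta$: in the additional cases $j$ is bounded, and $P=V_0$ suffices.

Choose distinct vertices $z_1,\dots,z_m$, and choose on the remaining vertices one of the graphs $G_0$ supplied by Lemma 4. Add $z_1$ with one of the parent sets supplied by that lemma. Then add $z_2,\dots,z_m$ in turn, giving $z_i$ any set of at least $r$ earlier vertices that includes $z_{i-1}$. By (3), at least half of all heavy parent sets meet this last condition. For fixed $G_0$ and $z_1,\dots,z_m$, the number of resulting graphs is therefore at least

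$$N=c\,2^{-m}\prod_{i=1}^mB_{n-i}.$$

Each graph obtained by adding a $z_i$ is saturated, because for $i\ge2$ the new vertex has at least $r$ neighbours and is a child of the previous sink. So every earlier vertex is tied to $z_i$. By Lemma 3, all the resulting graphs are $k$-equivalent to the one in which each $z_i$ has all earlier vertices as parents.

These graphs have different adjacencies, so no two are Markov equivalent. There are at least two of them for large $n$, since $B_{n-1}\ge n$. Hence each has extent at least $N/2$.

A constructed graph determines $z_m,\dots,z_1$ by successive removal of its only sink. So there are at least $(n!/j!)\,cD_jN$ constructed graphs. Removing sinks successively from an arbitrary DAG shows that

$$D_n\le\frac{n!}{j!}\,D_j\prod_{i=1}^m2^{n-i}.$$

Consequently,

$$\mu\ge cN(N/2)^\theta\prod_{i=1}^m2^{-(n-i)}\ge(c')^m\,\Pi_m$$

for some $c'>0$ depending only on $\theta$.

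*Upper bound.* Put $\eta=(\alpha-\frac12)/3$, and let

$$e_h=\sum_{0\le j_1<\dots<j_h<n}q_{j_1}\cdots q_{j_h}.$$

By Theorem 1, only graphs with at least one heavy vertex contribute to $\mu$.

*Case 1: $r<(\frac12+2\eta)n=(\alpha-\eta)n$.*
By (1), for large $n$ we have $w_j\ge1$ whenever $n(\alpha-\eta)/(\alpha-\eta/2)\le j<n$. Thus $m=\Omega(n)$. Marking the heavy vertices in a topological order, Lemma 2 shows that the probability of having exactly $h$ of them is at most

$$K^he_h\le K^h2^n\prod_{i=1}^hq_{n-i}.$$

By (2) with $f=n$, and by (4),

$$\mu\le n(2K)^n(n!)^\theta\,\Pi_m\le(m+1)^{Cm}\,\Pi_m .$$

*Case 2: $r\ge(\frac12+2\eta)n$.*
For $r\le j\le n$, the ratio $B_{j-1}/B_j$ is the probability that a uniformly random subset of $\{1,\dots,j\}$ of size at least $r$ omits $j$. This is at most $1-r/j$, so $q_{j-1}\le(1-4\eta)q_j$. The $i$th largest index in any term of $e_h$ is at most $n-i$. Summing a geometric series for each index gives

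$$e_h\le(4\eta)^{-h}\prod_{i=1}^hq_{n-i}.$$

Call a light vertex *intermediate* if it has at least $(\frac12+\eta)n$ parents. By Lemma 2 and Hoeffding's inequality, the probability of having exactly $h\ge1$ heavy and $y$ intermediate vertices is at most

$$K^{h+y}\,e_h\,\big(ne^{-2\eta^2n}\big)^y.$$

If $y<\eta n/2$, then some integer $d$ between $(\frac12+\eta)n$ and $r-1$ is not the number of parents of any vertex. So (2) applies with $f\le h+y$. If $y\ge\eta n/2$, use $f=n\le2y/\eta$. In either case, $f!\le h!\,n^{2y/\eta}$. Therefore

$$\mu\le\sum_{h=1}^n\Big(\frac K{4\eta}\Big)^h(h!)^\theta\,\Pi_h\ \sum_{y\ge0}\Big(Kn^{1+2\theta/\eta}e^{-2\eta^2n}\Big)^y .$$

The inner sum is at most $2$ for large $n$. By (4), the terms with $h\le m$ total at most $(m+1)^{O(m)}\Pi_m$. For $h=m+g$, use $h!\le2^{m+g}m!\,g!$. With $C_1=2^\theta K/(4\eta)$, those terms total at most

$$2\,C_1^m(m!)^\theta\,\Pi_m\sum_{g\ge1}C_1^g\,(g!)^\theta\,2^{-\theta\binom g2}.$$

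The series converges, which completes the proof. ∎

*Proof of Theorems 2, 3, and 6*
Put $\gamma=\ln(\alpha/(1-\alpha))$. When $k/n$ is bounded below by a constant greater than $\frac12$, the terms of $B_{n-1}$ decrease geometrically, so $B_{n-1}=\Theta\big(\binom{n-1}{k-1}\big)$. For $|k-\alpha n|\le\sqrt n$, Stirling's formula and a Taylor expansion of $\mathcal H$ give

$$\ln B_{n-1}=\frac{n\ln2}{1+\theta}-\gamma(k-\alpha n)-\tfrac12\ln n+O(1).$$

In that range, therefore,

$$\ln w_{n-1}=-(1+\theta)\,\gamma\,\big(k-k^*(n)\big)+O(1).$$

Since $w_{n-1}$ decreases with $k$, it tends to infinity if $k-k^*(n)\to-\infty$, and to zero if $k-k^*(n)\to+\infty$. It stays between positive constants if $k-k^*(n)$ is bounded.

If $k\ge k^*(n)-A$, then $w_{n-1}=O(1)$. By (3), $m=O(1)$ and $\Pi_m=\Theta(w_{n-1})$. Proposition 7 gives $\mu=\Theta(w_{n-1})$, which is part (3) of Theorem 2 and its analogue in Theorem 6.

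For every $k$, Proposition 7 and (3) also give

$$\mu\ge c^m\,2^{\theta\binom{m-1}2}w_{n-1}=\Omega(w_{n-1}).$$

So $\mu$ behaves as $w_{n-1}$ does in each of the three cases above. Every sequence $k(n)$ has a subsequence falling under one of these cases, so both equivalences follow.

For the growth rate, write $\log^+w=\log\max(1,w)$. Proposition 7 gives

$$\log(1+\mu)=\sum_{j<n}\log^+w_j+O(n\log n).$$

Define

$$\phi(a,t)=t\Big((1+\theta)\,\mathcal H\big(\max(\tfrac12,\tfrac at)\big)-1\Big)\quad\text{for }t\ge a/\alpha,$$

and let $\phi(a,t)=0$ otherwise. By (1), $\log^+w_j=n\,\phi(r/n,j/n)+O(\log n)$.

On $0\le t\le1$, the function $\phi$ is non-decreasing in $t$ and bounded by $\theta$. It is uniformly Lipschitz in $a$, because $\mathcal H'$ is bounded on $[\frac12,\alpha]$. Replacing $r$ by $k$ and the sum by an integral therefore introduces an error of $O(n)$. Hence

$$\log(1+\mu)=n^2\int_0^1\phi(k/n,t)\,dt+O(n\log n).\qquad∎$$

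### B3. Proof of Theorem 4

Fix $k$. Let $\mathcal C$ consist of the DAGs that have a *core* of $r$ pairwise adjacent vertices, with no edges entering the core and with every other vertex heavy. This family includes the example in Mayo-Wilson ([2014], Figure 9).

Let $G\in\mathcal C$, let $|S|<r$, and take distinct $x,y\notin S$. Every heavy vertex has a parent outside $S$. So one can walk backwards from each of $x$ and $y$ to the core while avoiding $S$. By Proposition 1, $S$ does not $d$-separate $x$ and $y$. Thus all members of $\mathcal C$ are $k$-equivalent.

To construct members of $\mathcal C$, choose an ordered core and any DAG $G'$ on the remaining vertices. Give each light vertex of $G'$ the entire core as additional parents, and choose the other edges out of the core freely. Distinct choices give distinct graphs, since the core is the set of light vertices of the result.

If $y(G')$ is the number of light vertices of a uniformly random $G'$, then Lemma 2 gives

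$$\mathbb E\,y(G')\le K\sum_{j\ge0}\Pr\big(\mathrm{Bin}(j,\tfrac12)<r\big)=2Kr.$$

The sum is the expected waiting time for $r$ heads in fair coin tosses. By Jensen's inequality and Proposition 5,

$$|\mathcal C|\ge\frac{n!}{(n-r)!}\,D_{n-r}\,2^{r(n-r)}\,2^{-2Kr^2}\ge c_kD_n$$

for some $c_k>0$.

By Proposition 6 and Markov's inequality, at least $c_kD_n/2$ members of $\mathcal C$ have Markov equivalence classes whose size is bounded in terms of $k$ alone. So $\mathcal C$ meets $\Omega(D_n)$ Markov equivalence classes. A proportion at least $c_k$ of all graphs therefore have extent $\Omega(D_n)$. The upper bound $E_k(n)\le D_n$ is immediate. ∎

### B4. Proof of Theorem 5

Choose $\beta\in(0,\frac1{10})$ sufficiently small in terms of $\varepsilon$. Put $\delta=\beta^2$, $b=\lfloor\beta n\rfloor$, and $J=\min(n,2k)$. Constants in $O(\beta)$ terms below are absolute.

Call a DAG with a given topological order *regular* if the following holds: whenever $A$ entirely precedes $A'$ and both sets have at least $\delta n$ members, the density of edges from $A$ to $A'$ is within $\delta$ of $\frac12$. For a fixed order, Hoeffding's inequality bounds the proportion of irregular graphs by $2\cdot4^ne^{-2\delta^4n^2}$. There are $n!$ orders, and $D_n\ge2^{\binom n2}$. So all but a proportion $2^{-\Omega(n^2)}$ of DAGs are regular in every topological order.

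Fix such a graph $G$, and identify its vertices with $1,\dots,n$ in topological order. If $|A|\ge\delta n$, then all but $2\delta n$ of the vertices after $A$ have as parents a proportion of $A$ within $\delta$ of $\frac12$. Otherwise the exceptions on one side would violate regularity. The corresponding statement holds for the children of vertices before $A$.

Divide the order into consecutive intervals of length $b$, the last possibly shorter. Call $v$ *ordinary* if, in every interval before its own, the proportion of vertices that are parents of $v$ is within $\delta$ of $\frac12$. For large $n$, at most $2\delta n\cdot n/b\le3\beta n$ vertices are not ordinary.

*Upper bound.* An ordinary vertex $v$ has at most $v/2+2\beta n$ parents. Hence $G$ has at most $n-J+O(\beta n)$ heavy vertices. Theorem 1 and the bound $B_j\le2^j$ give

$$\log X_k(G)\le\tfrac12(n^2-J^2)+O(\beta n^2)+\log n!,$$

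which suffices.

*Lower bound.* Let $v\ge2k+10\beta n$ be ordinary. Let $I$ be the interval just before its own, and let $A$ be the set of vertices before $I$. Then $v$ has at least $(\frac12-\delta)(v-2b)\ge r+2\delta n$ parents in $A$. It also has at least $b/3$ parents in $I$.

All but $2\delta n$ vertices $u\in A$ have at least $b/9\ge\delta n$ children in $Pa_G(v)\cap I$. For any such $u$, all but $2\delta n$ members of $A$ have a child among those children. So either $u$ is a parent of $v$, or it is an ancestor of $v$ adjacent in $\mathrm{Mor}_G(\{v\})$ to at least $r$ parents of $v$. In the latter case, $u$ is tied to $v$.

By Lemma 3, $G$ is therefore $k$-equivalent to a graph with the same topological order in which all but $O(\beta n^2)$ of the pairs $u<v$ with $v>J$ are edges. For small $\beta$ and large $n$, the number of such labelled graphs is at most

$$n!\;2^{J^2/2}\sum_{i\le O(\beta n^2)}\binom{n^2}i\ \le\ 2^{J^2/2+\varepsilon n^2/2}.$$

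So the regular graphs lie in at most this many $k$-equivalence classes.

By Proposition 2, a class with $\log X_k<\frac12(n^2-J^2)-\varepsilon n^2$ contains at most $n!\,2^{(n^2-J^2)/2-\varepsilon n^2}$ graphs. Hence at most $n!\,2^{n^2/2-\varepsilon n^2/2}$ regular graphs violate the lower bound. They form a proportion $2^{-\Omega(n^2)}$ of all DAGs. This proves the first assertion.

If $k\le(\frac12-\varepsilon)n$, then $\frac12(n^2-4k^2)>\varepsilon n^2$, so $1-p_k(n)\le2^{-cn^2}$. The empty graph has extent zero, so $1-p_k(n)\ge1/D_n=2^{-O(n^2)}$.

Finally, if $k\ge(\frac12+\varepsilon)n$, then Theorem 1, Lemma 2, and Hoeffding's inequality give $p_k(n)\le K\sum_{j<n}q_j=2^{-\Omega(n)}$. ∎
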